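\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\hat{\mathcal{S}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Lossless Compression of Deep State-Space Models with Quadratic Outputs: Minimal Order and a Factor-Two Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deep state-space models of Sakamoto and Sato have layers with complex states and Hermitian quadratic outputs, but these layers receive only real inputs. We ask how many states such a layer needs. We first show that the minimal order is the McMillan degree of an associated real system minus the largest dimension of an invariant isotropic subspace without nonzero real vectors. For a single input, it is the vertex cover number of a graph on the poles. Next, we show that testing minimality is coNP-complete for single-input layers. Twice the minimal order is achievable in polynomial time without error. Under the Unique Games Conjecture, every smaller constant factor is NP-hard, even if a constant error after LayerNorm is allowed. Without the conjecture, this holds for factors below $4/3$. Finally, we give a four-state layer that has an exact two-state replacement, although every two-state model that nearly minimizes the $h^2$ error bound has a constant output error.
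\end{abstract}

\section{Introduction}\label{sec:intro}
Deep state-space models (Deep SSMs) such as S5~\cite{s5} alternate complex diagonal recurrences with static nonlinearities. Sakamoto and Sato~\cite{ss} consider a version whose layers are linear quadratic-output (LQO) systems. They bound the output error of a compressed network by a weighted sum of layerwise $h^2$ errors, and they minimize this bound because the output error itself appears difficult to optimize.

The $h^2$ error compares two layers on complex inputs, whereas the network supplies only real ones. For a real signal $u$, the filters $g$ and $\bar g$ produce the same value of $|g*u|^2$. Each output channel may therefore be conjugated separately without changing the network, and these choices determine which states the channels can share. This leads to the question studied here: \emph{what is the smallest layer that behaves identically on real inputs, and can it be found?}

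For linear outputs, minimal realization is a rank computation~\cite{kalman,gilbert}. Model order reduction (MOR) for LQO systems has been developed through Gramians and $\mathcal H_2$ optimality conditions~\cite{benner,reiter}, in a real setting where the above choice does not occur. Real and complex diagonal SSMs with linear outputs are compared in~\cite{ranmilo}. The conjugation ambiguity is known in phase retrieval~\cite{evans}, but we have found no study of its effect on the state dimension.

The closest complexity results concern other model classes. Liu~\cite{liu} proved that deciding the minimal order of a positive realization is complete for the existential theory of the reals. Ghane and Hassibi~\cite{ghane} proved that scalar $\mathcal H_\infty$ reduction is NP-hard, with an exponentially small gap in the error. Like them, we place poles near a grid on the unit circle. Our gaps are constant in both the order and the error, and the order gap matches an algorithm. The link between independent sets and isotropic subspaces was developed for alternating forms by Bei et al.~\cite{bei}. Here the forms are positive semidefinite, and isotropic vectors appear only after complexification.

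Our contributions are as follows.
\begin{itemize}
\item We give a formula for the minimal order of every layer of the form used in~\cite{ss}. The minimum is attained within the same architecture. Dense or unstable state matrices and indefinite output forms never lower it.
\item We determine how well this order can be approximated in polynomial time. The hard instances have one input and rank-one quadratic outputs, the rank used in the experiments of~\cite{ss}. The sharp factor two uses the Unique Games Conjecture (UGC)~\cite{khot}, a proof of which is presented in the recent preprint~\cite{ugt}. No other result here depends on it.
\item We show that even global minimization of the $h^2$ bound can give a constant output error at an order where zero error is possible.
\end{itemize}

Sections~\ref{sec:system} and~\ref{sec:problem} define the systems and the problem. Section~\ref{sec:order} characterizes the minimal order, and Section~\ref{sec:hard} treats its complexity. Section~\ref{sec:example} gives the four-state example, and Section~\ref{sec:summary} summarizes.

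\paragraph*{Notation}
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_2$ is the spectral norm. The symbols $\overline{(\cdot)}$, $(\cdot)^\top$ and $(\cdot)^*$ denote the conjugate, transpose and conjugate transpose. Polynomials and power series are identified with their coefficient sequences, so conjugates, real parts and $\ell^2$ norms refer to coefficients. The norms $\ell^2_L$ and $\ell^\infty_L$ are taken over times $0,\dots,L-1$. For a graph, $\alpha$ is the independence number and $\tau$ is the vertex cover number. A vertex with a loop belongs to every cover. In complexity statements, matrices have entries in $\mathbb Q+\ii\mathbb Q$.

\section{Complex LQO systems with real inputs}\label{sec:system}
An \emph{LQO system} $\cS$ of order $n$ is given by
\begin{equation}\label{eq:lqo}
\begin{aligned}
x_k&=Ax_{k-1}+Bu_k,\qquad x_{-1}=0,\\
y_{k,j}&=(Cx_k)_j+x_k^*M_jx_k,\qquad j=1,\dots,m,
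\end{aligned}
\end{equation}
where $u_k\in\R^m$, $x_k\in\C^n$, and each $M_j$ is Hermitian. It is \emph{stable} if $A$ is Schur stable. It is a \emph{layer of rank $c$} if it is stable, $A$ is diagonal, and $M_j=U_j^*U_j$ with given $U_j\in\C^{c\times n}$. These are the layers of~\cite{ss}. A layer is \emph{single-input} if $B$ has only one nonzero column.

Let $\cP:=\C[z]^m$, and encode the input up to time $k$ as $p(z)=\sum_{t=0}^ku_{k-t}z^t$. Then $x_k=\Phi p$, where
\[
\Phi:\cP\to\C^n,\qquad \Phi p:=\sum_tA^tBp_t .
\]
Note that $\Phi(zp)=A\Phi p$. Let $\Phi_L$ be the matrix of $\Phi$ on polynomials of degree less than $L$, and mark the data of a second system $\hS$ with hats. The time-limited $h^2$ error of~\cite{ss} is
\begin{multline}\label{eq:h2}
\|\cS-\hS\|_{h^2_L}^2=\|C\Phi_L-\hat C\hat\Phi_L\|^2\\
+\sum_{j=1}^m\|\Phi_L^*M_j\Phi_L-\hat\Phi_L^*\hat M_j\hat\Phi_L\|^2 .
\end{multline}

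For a layer, the signals $\re Cx_k$, $\re U_jx_k$ and $\im U_jx_k$ are the outputs of a real linear system. We call a minimal realization of it the \emph{real form} of $\cS$:
\begin{equation}\label{eq:real}
\begin{gathered}
v_k=Fv_{k-1}+Gu_k\in\R^N,\\
Dv_k=\re Cx_k,\qquad
E_jv_k=\begin{bmatrix}\re U_jx_k\\ \im U_jx_k\end{bmatrix}\in\R^{2c}.
\end{gathered}
\end{equation}
Thus
\begin{equation}\label{eq:rey}
\re y_{k,j}=(Dv_k)_j+\|E_jv_k\|^2 .
\end{equation}
Over $\C$, the matrix $F$ is induced by $\operatorname{diag}(A,\bar A)$ on a quotient of an invariant subspace. Hence it is diagonalizable and Schur stable. Let $N_\lambda$ be the multiplicity of its eigenvalue $\lambda$.

The impulse response of~\eqref{eq:real} is $\sum_\lambda\lambda^tR_\lambda$, where $\lambda$ runs over the distinct diagonal entries of $A$ and $\bar A$. Rank factorizations of the matrices $R_\lambda$ give the real form in a complex eigenbasis of $F$, with $N_\lambda=\operatorname{rank}R_\lambda$~\cite{gilbert}. This computation takes polynomial time.

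\section{Problem setting}\label{sec:problem}
\subsection{Deep SSMs and Their Output Error}
A Deep SSM of depth $\xi$ composes the blocks
\[
u_k^{(i+1)}=\mathrm{LN}\bigl(u_k^{(i)}+\re y_k^{(i)}\bigr),\qquad i=1,\dots,\xi,
\]
where $y^{(i)}$ is the response of the $i$-th layer to $u^{(i)}$. LayerNorm is
\begin{gather*}
\mathrm{LN}(\zeta)=\operatorname{diag}(\gamma_1)\frac{\zeta-\mu\mathbf 1}{\sigma}+\gamma_2,\\
\mu=\tfrac1m\mathbf 1^\top\zeta,\qquad
\sigma^2=\tfrac1m\|\zeta-\mu\mathbf 1\|^2+\varepsilon .
\end{gather*}
The network output is $s_{\rm out}=u^{(\xi+1)}$. Compression replaces the layers and keeps LayerNorm, and its error is $e_\xi=\|s_{\rm out}-\hat s_{\rm out}\|_{\ell^\infty_L}$.

For lower bounds, we take $\xi=1$, $\gamma_1=\mathbf 1$, $\gamma_2=0$ and $\varepsilon=1$, and we use the worst error in a single feature,
\[
\cE(\hS):=\sup_{\|u\|_{\ell^2_L}\le1}\ \max_{0\le k<L}\|s_{{\rm out},k}-\hat s_{{\rm out},k}\|_\infty .
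\]
This is at most the supremum of $e_1$ over the same inputs. Other values of $\varepsilon$ are obtained by multiplying the inputs by $\sqrt\varepsilon$ and dividing all $M_j$ and $\hat M_j$ by $\sqrt\varepsilon$.

\subsection{Lossless Compression}
An LQO system $\hS$ is a \emph{lossless replacement} of a layer $\cS$ if $\re\hat y_k=\re y_k$ for all real inputs and all $k$. Such replacements give $e_\xi=0$ at every depth and for all LayerNorm parameters. The \emph{minimal order} $r_\star(\cS)$ is the least order of a lossless replacement, and $\cS$ is \emph{minimal} if $r_\star(\cS)=n$.

\begin{remark}\label{rem:horizon}
If $\hS$ has order $r$, agreement on a horizon $L\ge2(n+r)$ already implies losslessness. The pair $(x_k,\hat x_k)$ has real dimension $2(n+r)$, so each of its reachable values is reached within that horizon.
\end{remark}

\section{Minimal Order Analysis}\label{sec:order}
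Call a subspace $W\subseteq\C^N$ \emph{removable} if
\begin{enumerate}
\item[(R1)] $FW\subseteq W$;
\item[(R2)] $(E_jw)^\top E_jw'=0$ for all $w,w'\in W$ and all $j$;
\item[(R3)] $W\cap\overline W=\{0\}$.
\end{enumerate}
Condition (R2) uses the transpose without conjugation. It says that $W$ is isotropic for every quadratic output.

\begin{theorem}\label{thm:order}
For every layer $\cS$ of rank $c$,
\[
r_\star(\cS)=N-\max\{\dim W: W\text{ is removable}\}.
\]
This order is attained by a layer of rank $c$ whose poles are eigenvalues of $F$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $W$ be removable and put $r=N-\dim W$. Since $F$ is diagonalizable, (R1) gives a surjection $\Pi:\C^N\to\C^r$ with kernel $W$ such that $\Pi F=\hat A\Pi$ for a diagonal $\hat A$. Its entries are eigenvalues of $F$. With $\hat B=\Pi G$, we have $\hat x_k=\Pi v_k$.

By (R3), $\Pi$ is injective on $\R^N$. Each row of $D$ thus defines a real-linear functional on $\Pi\R^N$. Extend it to $\C^r$, where it is the real part of a complex-linear functional. This gives $\hat C$ with $\re\hat C\Pi v=Dv$ for all $v\in\R^N$.

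Fix $j$, and choose an orthonormal basis of $E_jW\subseteq\C^{2c}$. Write its elements as $(\phi_\ell+\ii\psi_\ell)/\sqrt2$, $\ell=1,\dots,d$, with real $\phi_\ell,\psi_\ell$. Orthonormality and (R2) together show that these $2d$ real vectors are orthonormal. Complete them to an orthonormal basis $(\phi_\ell,\psi_\ell)_{\ell=1}^c$ of $\R^{2c}$, and let $\Omega_j\in\C^{c\times2c}$ have rows $(\phi_\ell+\ii\psi_\ell)^\top$.

Then $\Omega_j$ preserves the norm of real vectors and annihilates $E_jW$. Consequently, $\Omega_jE_j=\hat U_j\Pi$ for some $\hat U_j\in\C^{c\times r}$, and $\|\hat U_j\hat x_k\|=\|E_jv_k\|$. By~\eqref{eq:rey}, the resulting layer is lossless.

\emph{Lower bound.} Let $\hS$ be any lossless replacement, of order $r$. Define $\Psi p:=\sum_tF^tGp_t$, which maps $\cP$ onto $\C^N$. Comparing the linear and quadratic parts of the outputs and polarizing gives
\begin{align}
2D\Psi p&=\hat C\hat\Phi p+\overline{\hat C\hat\Phi\bar p},\label{eq:lin}\\
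2(E_j\Psi p)^\top E_j\Psi q&=(\hat\Phi\bar p)^*\hat M_j\hat\Phi q+(\hat\Phi\bar q)^*\hat M_j\hat\Phi p\label{eq:quad}
\end{align}
for real $p,q$. Both sides are complex-linear in each argument, so the identities hold for all $p,q\in\cP$.

The subspace $K:=\ker\hat\Phi$ is invariant under multiplication by $z$. Hence $W_0:=\Psi K$ satisfies (R1), and it satisfies (R2) by~\eqref{eq:quad}. It may violate (R3), so we look for a large removable subspace inside it.

If $p\in K\cap\overline K$, then~\eqref{eq:lin} gives $D\Psi p=0$, and~\eqref{eq:quad} with $q=\bar p$ gives $E_j\Psi p=0$. The same holds for every $z^tp$, so observability yields $\Psi p=0$. Therefore $\C^N$ is a quotient of $\cP/(K\cap\overline K)$. With $Y:=W_0+\overline{W_0}$, the space $\C^N/Y$ is a quotient of $\cP/(K+\overline K)$. In both cases multiplication by $z$ induces $F$.

Let $r_\lambda$ be the algebraic multiplicity of $\lambda$ for multiplication by $z$ on $\cP/K$. Then $\sum_\lambda r_\lambda\le r$, and the multiplicity of $\lambda$ on $\cP/\overline K$ is $r_{\bar\lambda}$. Multiplicities add along the exact sequence
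\[
0\to\frac{\cP}{K\cap\overline K}\to\frac{\cP}{K}\oplus\frac{\cP}{\overline K}\to\frac{\cP}{K+\overline K}\to0 .
\]
Write $X_\lambda$ for the $\lambda$-eigenspace of $F$ in an invariant subspace $X$. We obtain $N_\lambda+(N_\lambda-\dim Y_\lambda)\le r_\lambda+r_{\bar\lambda}$, that is,
\begin{equation}\label{eq:count}
\dim Y_\lambda\ge2N_\lambda-r_\lambda-r_{\bar\lambda}.
\end{equation}

Put $Z:=W_0\cap\overline{W_0}$, and choose an invariant $W_1$ with $W_0=Z\oplus W_1$. Then $Y=Z\oplus W_1\oplus\overline{W_1}$. Define $Z_+\subseteq Z$ as the sum of the following spaces. For $\im\lambda>0$, take all of $Z_\lambda$. For real $\lambda$, choose a real basis $\phi_1,\phi_2,\dots$ of $Z_\lambda$ and take the span of $\phi_1+\ii\phi_2,\ \phi_3+\ii\phi_4,\dots$, leaving one vector unused if the dimension is odd. Since $Z_+\cap\overline{Z_+}=\{0\}$, the space $W:=W_1\oplus Z_+\subseteq W_0$ is removable.

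The space $(W\oplus\overline W)_\lambda$ equals $Y_\lambda$ unless $\lambda$ is real and $\dim Y_\lambda$ is odd, in which case it has one dimension fewer. For real $\lambda$, the right-hand side of~\eqref{eq:count} is even. Hence~\eqref{eq:count} also holds with $W\oplus\overline W$ in place of $Y$. Summing over $\lambda$ gives $2\dim W\ge2N-2r$.
\end{proof}

\begin{corollary}\label{cor:two}
Let $\cS$ be a layer of rank $c$.
\begin{enumerate}
\item[(i)] We have $N/2\le r_\star\le N$. A lossless layer of rank $c$ and order at most $2r_\star$ can be computed in polynomial time.
\item[(ii)] If all $M_j$ vanish, then
\[
r_\star=\sum_{\im\lambda>0}N_\lambda+\sum_{\lambda\in\R}\lceil N_\lambda/2\rceil .
\]
\item[(iii)] If $A$ and $\bar A$ have no common eigenvalue, then $r_\star$ is the McMillan degree of $(A,B,[C;U_1;\dots;U_m])$, where semicolons denote vertical stacking.
\end{enumerate}
\end{corollary}

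\begin{proof}
(i) Condition (R3) implies $\dim W\le N/2$. The real form, written in an eigenbasis and equipped with the output matrices $D$ and $[I_c\ \ \ii I_c]E_j$, is a lossless layer of order $N$.

(ii) Condition (R2) is vacuous, and (R3) gives $\dim W_\lambda+\dim W_{\bar\lambda}\le N_\lambda$. The construction of $Z_+$ with $Z=\C^N$ has the largest dimension that these inequalities allow.

(iii) Let $P_\lambda$ be a spectral projector of $A$. Then
\[
R_\lambda=\tfrac12[C;U_1;-\ii U_1;\dots;U_m;-\ii U_m]P_\lambda B
\]
and $R_{\bar\lambda}=\overline{R_\lambda}$. The stated degree is therefore $N/2$. It is achievable by minimal linear realization and optimal by (i).
\end{proof}

By (ii) and (iii), the problem can be difficult only when quadratic outputs and conjugate or real poles are both present. Suppose now that $F$ has distinct eigenvalues, with eigenvectors $f_\lambda$. The \emph{pole graph} $\Gamma(\cS)$ has these eigenvalues as vertices. Two vertices $\lambda,\lambda'$, possibly equal, are adjacent if
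\[
\lambda'=\bar\lambda\quad\text{or}\quad(E_jf_\lambda)^\top E_jf_{\lambda'}\ne0\ \text{ for some }j .
\]
The graph is computable in polynomial time from the real form in an eigenbasis.

\begin{corollary}\label{cor:cover}
If $F$ has distinct eigenvalues, and in particular if $\cS$ is single-input, then
\[
r_\star(\cS)=\tau(\Gamma(\cS)).
\]
\end{corollary}

\begin{proof}
A diagonalizable matrix that is reachable from one input has distinct eigenvalues. When the eigenvalues are distinct, every invariant subspace is $\operatorname{span}\{f_\lambda:\lambda\in I\}$ for some set $I$. Conditions (R2) and (R3) say exactly that $I$ is independent. Apply Theorem~\ref{thm:order}.
\end{proof}

\section{Complexity of model reduction}\label{sec:hard}
\subsection{A Layer for Every Graph}
Let $H$ be a simple graph on $\{1,\dots,\nu\}$. Put $n=2\nu$ and $V=\{\pm1,\dots,\pm\nu\}$. The graph $\Gamma_H$ on $V$ has all edges $\{a,-a\}$, together with $\{a,b\}$ and $\{-a,-b\}$ for each edge $\{a,b\}$ of $H$. Its independent sets correspond to pairs of disjoint independent sets of $H$. If $\alpha_2(H)$ is the largest total size of such a pair, then
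\begin{equation}\label{eq:tau}
\tau(\Gamma_H)=n-\alpha_2(H).
\end{equation}
We use the following parameters, which are not optimized:
\begin{gather*}
Q=2\cdot10^4n^2,\qquad L=5Q^2,\qquad m=100n^2,\\
\rho=\frac{Q^2-1}{Q^2+1},\qquad\beta=\frac{2Q}{Q^2+1},\qquad
\omega_a=\frac{\nu+\ii a}{\nu-\ii a}.
\end{gather*}
Then $\rho^2+\beta^2=1$, $|\omega_a|=1$ and $\omega_{-a}=\bar\omega_a$. For $a\ne b$,
\begin{equation}\label{eq:sep}
|\omega_a-\omega_b|=\frac{2\nu|a-b|}{|\nu-\ii a||\nu-\ii b|}\ge\frac2n .
\end{equation}

The layer $\cS_H$ has one state for each $a\in V$ and one output channel for each ordered pair $(a,b)$ adjacent in $\Gamma_H$:
\begin{equation}\label{eq:SH}
\begin{aligned}
x_{k,a}&=\lambda_ax_{k-1,a}+\beta u_{k,1},\qquad\lambda_a:=\rho\omega_a,\\
y_{k,(a,b)}&=\tfrac14|x_{k,a}+x_{k,-b}|^2 .
\end{aligned}
\end{equation}
There are at most $n(n-1)$ such channels. All other channels, among them channels $1$ and $2$, have zero output. Thus $\cS_H$ is single-input, has rank one, and has $C=0$. Its numerators and denominators are polynomially bounded in $n$.

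For real inputs, $x_{k,-a}=\overline{x_{k,a}}$. Channel $(a,b)$ can therefore be computed from either of the state sets $\{a,-b\}$ and $\{-a,b\}$. Every vertex of the first set is adjacent to every vertex of the second, so a vertex cover $T$ of $\Gamma_H$ contains one of the two sets. Keeping only the states in $T$ thus gives an explicit lossless layer $\cS_{H,T}$ of order $|T|$.

\subsection{Output Error below the Minimal Order}
We identify a scalar polynomial with an input in channel $1$. Define the unit vectors
\[
\kappa_a(z):=\beta\sum_{t\ge0}(\bar\lambda_az)^t\in\ell^2,
\]
and let $\cK:\C^V\to\ell^2$ have columns $\kappa_a$. The state of $\cS_H$ is $\Phi p=\cK^*p$, because $\kappa_a^*p=\beta p(\lambda_a)$.

Let $\hS$ be a stable LQO system of order $r\le n$. Say that it \emph{misses} $a\in V$ if all eigenvalues of $\hat A$ are at distance at least $1/n$ from $\omega_a$. By~\eqref{eq:sep}, at most $r$ vertices are not missed.

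\begin{lemma}\label{lem:probe}
We have $\|\cK^*\cK-I\|_2\le10^{-3}$. If $\hS$ misses $a$, there is a complex polynomial $p_a$ of degree less than $L$ with
\[
\hat\Phi p_a=0,\qquad\|p_a-\kappa_a\|\le10^{-3}.
\]
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

The polynomial $p_a$ is complex and cannot be fed to the network, so one missed vertex need not cause any error. A missed edge does. We detect it with four real inputs, chosen as in the polarization identity.

\begin{lemma}\label{lem:edge}
If $\hS$ misses both ends of an edge $\{a,b\}$ of $\Gamma_H$, then $\cE(\hS)\ge1/20$.
\end{lemma}

\begin{proof}
Let $h=1$ if $b\ne-a$, and $h=1/2$ otherwise. Put $p=h(p_a+p_b)$ and $w_\ell=\re(\ii^\ell p)$ for $\ell=0,1,2,3$. With $\delta_a$ denoting the standard basis of $\C^V$, let
\[
\theta_\ell:=\tfrac h2\bigl(\ii^\ell(\delta_a+\delta_b)+\ii^{-\ell}(\delta_{-a}+\delta_{-b})\bigr).
\]
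In both cases $\|\theta_\ell\|\le1$ and $(\theta_\ell)_a+(\theta_\ell)_{-b}=\re\ii^\ell$. Since $\bar\kappa_a=\kappa_{-a}$, Lemma~\ref{lem:probe} gives
\begin{gather*}
\|w_\ell-\cK\theta_\ell\|\le0.002,\qquad\|w_\ell\|\le1.003,\\
\|\cK^*w_\ell-\theta_\ell\|_\infty\le0.003 .
\end{gather*}
Apply the four admissible inputs encoded by $w_\ell/1.003$ at time $L-1$, and evaluate all signals at that time. The values $d_\ell$ of channel $(a,b)$ of $\cS_H$ satisfy
\begin{equation}\label{eq:alt}
d_0-d_1+d_2-d_3\ge\frac{0.994^2-0.006^2}{2\cdot1.003^2}>0.49 .
\end{equation}

On the other hand, $\hat\Phi p=0$ implies $\hat\Phi w_\ell=\frac12\ii^{-\ell}\hat\Phi\bar p$. The four reduced states differ only by the factors $\ii^{-\ell}$. Their alternating sum is zero, and every Hermitian form takes the same value on all four. Hence the four values $\hat d_\ell$ of $\re(\hat y_{L-1,(a,b)}-\hat y_{L-1,2})$ satisfy
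\begin{equation}\label{eq:althat}
\hat d_0-\hat d_1+\hat d_2-\hat d_3=0 .
\end{equation}

It remains to pass through LayerNorm. Suppose $\cE(\hS)<1/20$, and fix $\ell$. Let $o=\mathrm{LN}(\zeta)$ and $\hat o$ be the two network outputs, with scales $\sigma$ and $\hat\sigma$. Every state of $\cS_H$ has modulus at most one. Thus $\zeta$ has at most $n^2$ nonzero entries, each of modulus at most one. It follows that $\|o\|\le\|\zeta\|\le0.1\sqrt m$ and $\|\hat o\|\le0.15\sqrt m$. The identity $\sigma^{-2}=1-\|o\|^2/m$ and its analogue for $\hat\sigma$ give $\sigma,\hat\sigma\in[1,1.012]$.

Channels $(a,b)$ and $2$ receive no residual input, and taking their difference removes the mean. Therefore $|d_\ell/\sigma-\hat d_\ell/\hat\sigma|<0.1$, and
\[
|d_\ell-\hat d_\ell|\le0.1\hat\sigma+d_\ell\,|\hat\sigma/\sigma-1|<0.12 .
\]
Summing over $\ell$ contradicts~\eqref{eq:alt} and~\eqref{eq:althat}.
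\end{proof}

\begin{theorem}\label{thm:gap}
For every graph $H$, the following hold.
\begin{enumerate}
\item[(i)] $r_\star(\cS_H)=n-\alpha_2(H)$.
\item[(ii)] Every stable LQO system of order less than $r_\star(\cS_H)$ has $\cE\ge1/20$.
\item[(iii)] Every stable LQO system $\hS$ of order $r\le n$, lossless or not, has $\|\cS_H-\hS\|^2_{h^2_L}\ge0.99(n-r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If a stable system has order less than $\tau(\Gamma_H)$, the vertices that it does not miss cannot form a cover. Lemma~\ref{lem:edge} then gives $\cE\ge1/20$. By Theorem~\ref{thm:order}, the order $r_\star$ is attained by a stable system, so $r_\star\ge\tau(\Gamma_H)$. The layers $\cS_{H,T}$ give the reverse inequality. With~\eqref{eq:tau}, this proves (i) and (ii).

For (iii), let $a$ be missed. Channel $j=(a,-a)$ has output $|x_{k,a}|^2$. Evaluating its error matrix on $p_a$ gives
\begin{equation}\label{eq:channel}
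\|\Phi_L^*M_j\Phi_L-\hat\Phi_L^*\hat M_j\hat\Phi_L\|^2
\ge\frac{|\kappa_a^*p_a|^4}{\|p_a\|^4}\ge0.99 ,
\end{equation}
since $(0.999/1.001)^4>0.99$. Sum~\eqref{eq:channel} over the at least $n-r$ missed vertices and use~\eqref{eq:h2}.
\end{proof}

On admissible inputs, every output feature of the original network has modulus at most $1.01$. The error in (ii) is thus a fixed fraction of the feature range, independent of $H$.

\subsection{Hardness of Compression}
We use two published results, stated for any fixed small $\eta>0$ and graphs $H$ on $\nu$ vertices.
\begin{enumerate}
\item[(H1)] It is NP-hard to distinguish graphs with four disjoint independent sets, each of size at least $(\frac14-\eta)\nu$, from graphs with $\alpha(H)<\eta\nu$. This is a consequence of the 2-to-2 Games Theorem~\cite{kms,dmr}.
\item[(H2)] Under the UGC, it is NP-hard to distinguish graphs with two disjoint independent sets, each of size at least $(\frac12-\eta)\nu$, from graphs with $\alpha(H)<\eta\nu$~\cite{bk}.
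\end{enumerate}

\begin{theorem}\label{thm:hard}
Fix a small $\eta>0$. Given a single-input layer of rank one and order $n$ with $C=0$, and a horizon $L$ in unary, it is NP-hard to distinguish the two cases in each of the following pairs.
\begin{enumerate}
\item[(i)] Either $r_\star<n$, or every stable LQO system of order less than $n$ has $\cE\ge1/20$.
\item[(ii)] Either $r_\star\le(\frac34+\eta)n$, or every stable LQO system of order at most $(1-\eta)n$ has $\cE\ge1/20$.
\item[(iii)] (Under the UGC.) Either $r_\star\le(\frac12+\eta)n$, or every stable LQO system of order at most $(1-\eta)n$ has $\cE\ge1/20$.
\end{enumerate}
Moreover, deciding whether a single-input layer is minimal is coNP-complete.
\end{theorem}

\begin{proof}
(i) Deciding whether $\alpha(H_0)>k$ is NP-hard~\cite{karp}. Form $H_1$ by adding an independent set of $k$ new vertices, each adjacent to all of $H_0$. Form $H$ from two copies of $H_1$ by adding all edges between the copies. Then
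\[
\alpha_2(H)=2\max\{\alpha(H_0),k\}.
\]
The two copies of the added set give an explicit cover $T$ of $\Gamma_H$ of size $2\nu-2k$. Output the layer $\cS_{H,T}$, which behaves as $\cS_H$ on real inputs. By Theorem~\ref{thm:gap}, the first case holds if $\alpha(H_0)>k$, and the second holds otherwise.

This also shows that minimality is coNP-hard. By Corollary~\ref{cor:cover}, a small vertex cover of the pole graph certifies nonminimality, so the problem is in coNP.

(ii), (iii) Output $\cS_H$, where $n=2\nu$. The first case of (H1) gives $\alpha_2(H)\ge(\frac14-\eta)n$, and that of (H2) gives $\alpha_2(H)\ge(\frac12-\eta)n$. In the second case of either result, $\alpha_2(H)\le2\alpha(H)<\eta n$. Apply Theorem~\ref{thm:gap}.
\end{proof}

Suppose that a polynomial-time method always returns a stable model with $\cE<1/20$ and order at most $\chi r_\star$, for a constant $\chi$. For small $\eta$, the returned order decides (ii) if $\chi<4/3$ and decides (iii) if $\chi<2$. Under the UGC, the factor two of Corollary~\ref{cor:two} is therefore optimal unless $\mathrm P=\mathrm{NP}$.

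\begin{remark}
Only the real parts of the matrices in~\eqref{eq:h2} affect the network, so one may wish to use these real parts as the objective. By Remark~\ref{rem:horizon}, that objective vanishes exactly on lossless replacements when $L\ge2(n+r)$. Theorem~\ref{thm:hard}(i) shows that, for any objective with this property, deciding whether zero is attained at a prescribed order is NP-hard.
\end{remark}

\begin{remark}
By Corollary~\ref{cor:two}(iii), exact savings beyond linear realization theory require conjugate or real poles. The drop in the error does not require exact coincidences, because outputs on a finite horizon depend continuously on the parameters. Every layer sufficiently close to $\cS_H$ has a model of order $r_\star(\cS_H)$ with error as small as desired, while all stable models of lower order have $\cE\ge1/25$.
\end{remark}

\section{An example for the $h^2$ objective}\label{sec:example}
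Let $H$ consist of two isolated vertices, so $n=4$. In $\cS_H$, use three copies of each of the channels $|x_{k,1}|^2$ and $|x_{k,-1}|^2$, and one copy of each of $|x_{k,2}|^2$ and $|x_{k,-2}|^2$. There are $8\le n(n-1)$ nonzero channels, so Lemma~\ref{lem:edge} and~\eqref{eq:channel} apply unchanged. We reduce to order two. For one layer, the objective of~\cite{ss} is a constant multiple of the $h^2_L$ error.

Keeping the states $\{1,2\}$ is lossless. Keeping $\{1,-1\}$ and setting the last two channels to zero gives a squared $h^2_L$ error of at most $2$. By~\eqref{eq:channel}, any stable two-state model that misses $1$ or $-1$ has a squared error of at least $2.97>1.2^2\cdot2$.

Consequently, every stable two-state model whose objective is within $20\%$ of the infimum has one pole near $\omega_1$ and the other near $\omega_{-1}$. It misses the edge $\{2,-2\}$, and so $\cE\ge1/20$. The $h^2$ objective spends both states on a signal and its conjugate, although the network needs only one of them.

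\section{Summary}\label{sec:summary}
We have characterized the minimal order of a complex LQO layer on real inputs through invariant isotropic subspaces, and for one input through vertex covers. Linear realization theory comes within a factor two of this order. Under the UGC and $\mathrm P\ne\mathrm{NP}$, no polynomial-time method achieves a smaller constant factor, even with a constant output error.

These are worst-case results, and we have not measured how many states conjugation can save in trained networks. Savings that require several layers to be changed jointly also remain to be characterized.

\appendix[Proof of Lemma~\ref{lem:probe}]
For $|\omega|=1$, we have $|1-\rho^2\omega|^2=(1-\rho^2)^2+\rho^2|1-\omega|^2$. Using~\eqref{eq:sep}, $\rho\ge1/2$ and $\beta\le2/Q$, we obtain for $a\ne b$
\[
|\kappa_a^*\kappa_b|=\frac{\beta^2}{|1-\rho^2\omega_a\bar\omega_b|}
\le\frac{\beta^2n}{2\rho}\le\frac{4n}{Q^2}.
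\]
The absolute row sums of the Hermitian matrix $\cK^*\cK-I$ are thus at most $4n^2/Q^2<10^{-3}$. This proves the first claim.

Now let $a$ be missed, and define
\[
g(z):=\Bigl(\frac{1+\bar\omega_az}{2}\Bigr)^{64n^3}.
\]
Then $|g|\le1$ on the closed unit disk. For an eigenvalue $\hat\lambda$ of $\hat A$, the parallelogram law gives $|\omega_a+\hat\lambda|^2\le4-n^{-2}$. Hence
\[
|g(\hat\lambda)|\le\Bigl(1-\frac1{4n^2}\Bigr)^{32n^3}\le e^{-8n}.
\]
Let $f:=\prod_{\hat\lambda}(g-g(\hat\lambda))$, where the product runs over the $r$ eigenvalues with algebraic multiplicity. The characteristic polynomial of $\hat A$ divides $f$, so $f(\hat A)=0$. Since $r\le n$ and $n\ge2$, on the closed unit disk
\[
|f-g^r|\le(1+e^{-8n})^n-1\le2ne^{-8n}<10^{-6}.
\]

Let $\kappa'$ consist of the first $4Q^2$ terms of $\kappa_a$, and set $p_a:=f\kappa'$. Its degree is less than $64n^4+4Q^2\le L$, and $\hat\Phi p_a=f(\hat A)\hat\Phi\kappa'=0$. Write
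\[
p_a-\kappa_a=(f-g^r)\kappa'+g^r(\kappa'-\kappa_a)+(g^r\kappa_a-\kappa_a).
\]
By Parseval's identity, multiplication by a polynomial increases the $\ell^2$ norm by at most the factor given by its maximum modulus on the unit circle. The first term therefore has norm at most $10^{-6}$. Since $\rho\le e^{-2/Q^2}$, the second has norm at most $\rho^{4Q^2}\le e^{-8}<3.4\cdot10^{-4}$.

For the third term, note that
\[
\kappa_a^*(g^r\kappa_a)=g(\lambda_a)^r=\Bigl(\frac{Q^2}{Q^2+1}\Bigr)^{64n^3r}\ge1-\frac{64n^4}{Q^2}.
\]
Its squared norm is thus at most $128n^4/Q^2=3.2\cdot10^{-7}$, so its norm is less than $5.7\cdot10^{-4}$. The three bounds sum to less than $10^{-3}$. \hfill$\square$

\end{document}
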